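\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\AM}{\mathbf{A}}
\newcommand{\BM}{\mathbf{B}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\PM}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\title{A short inductive proof of the Dai--Sch\"on bound\\
for the Kaczmarz algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a consistent linear system of full column rank, Dai and Sch\"on bounded
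the factor by which one sweep of the relaxed cyclic Kaczmarz algorithm (KA)
reduces the error. This note proves their bound, for every relaxation
parameter in $(0,2]$, by induction on the number of equations. The proof
examines a single update and applies one scalar inequality. It needs neither
an estimate of the drift accumulated during a sweep nor a triangular matrix
representation of the sweep. The same induction also gives a smaller constant.
\end{abstract}

\section{Problem Statement}

This note concerns the rate at which the Kaczmarz algorithm (KA) \cite{Kac}
solves a consistent linear system
\begin{align}
\AM\xv=\yv .
\end{align}
Throughout, $\AM\in\R^{m\times n}$ has rank $n$ and nonzero rows
$\av_1^T,\dots,\av_m^T$. Given a starting point $\xv_0$ and a relaxation
parameter $\lambda$, the KA visits the equations in cyclic order and computes
\begin{align}
\xv_{k+1}=\xv_k+\lambda\,
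\frac{y_{i(k)}-\av_{i(k)}^T\xv_k}{\|\av_{i(k)}\|^2}\,\av_{i(k)},
\qquad i(k)=(k \bmod m)+1 .
\label{eq.rec}
\end{align}
One pass through the $m$ equations is called a sweep. We write $\|\cdot\|$ for
the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and
Frobenius norms.

Explicit rates for $0<\lambda<2$ follow from the work of Mandel \cite{Man}.
Dai and Sch\"on \cite{DS}, drawing on the stability theory of time-varying
systems \cite{GL}, obtained a bound that is better for small $\lambda$ and
large $m$. Their proof estimates how far each iterate has drifted from the
point where the sweep began. Oswald and Zhou \cite{OZ1,OZ2} instead describe a
sweep through the triangular part of the Gram matrix of the rows, and estimate
the norm of that matrix. For $\lambda=1$, this approach has recently been
sharpened by Yu and Diakonikolas \cite{YD}. Both the drift estimate and the
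triangular matrix account for the combined effect of all earlier updates on
each residual.

Here the bound of \cite{DS} is proved without that accounting. After its first
update, a sweep through $m$ equations is a sweep through $m-1$ equations, so
an induction hypothesis can take care of everything except the first update.
The shorter system may be rank deficient. We therefore apply the induction to
an inequality for the residuals, which holds at any rank, and use the rank
only to pass from residuals to errors. The bound itself and the residual
inequality are both in \cite{DS}; the contribution of this note is the proof.

Section~\ref{sec:proof} gives the proof and a refinement of the constant.
Section~\ref{sec:disc} compares the argument with the earlier ones, and
Section~\ref{sec:sum} concludes.

\section{The New Proof of the Convergence Result}
\label{sec:proof}

Following \cite{DS}, let $\BM$ be the matrix with rows $\bv_i^T$, where
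$\bv_i\triangleq\av_i/\|\av_i\|$, and let $\BM^\dagger$ be its pseudo-inverse.
The matrices $\PM_i\triangleq\bv_i\bv_i^T$ are orthogonal projections. By
\eqref{eq.rec}, the error $\theta_k\triangleq\xv_k-\xv$ satisfies
$\theta_{k+1}=(\IM-\lambda\PM_{i(k)})\theta_k$. A sweep thus multiplies the
error by
\begin{align}
\MM_m\triangleq(\IM-\lambda\PM_m)\cdots(\IM-\lambda\PM_1),
\label{eq.M}
\end{align}
and $\|\theta_{jm}\|\le\rho^j\|\theta_0\|$ with $\rho\triangleq\|\MM_m\|_2$.

We shall use the two-term Cauchy--Schwarz inequality
\begin{align}
\frac{(p+q)^2}{\alpha+\beta}\le\frac{p^2}{\alpha}+\frac{q^2}{\beta},
\qquad \alpha,\beta>0,
\label{eq.cs}
\end{align}
which becomes $(\beta p-\alpha q)^2\ge0$ when the denominators are cleared.

The next statement is Theorem~1 of \cite{DS}, together with the slightly
stronger form reached in equation~(9) of that paper.

\begin{Theorem}[Dai and Sch\"on]
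\label{thm}
Suppose that $\AM$ has rank $n$ and no zero row. Let $0<\lambda\le2$ and
$c_m\triangleq2+\lambda^2m(m-1)$. Then
\begin{align}
\rho^2\le1-\frac{\lambda(2-\lambda)}{c_m\|\BM^\dagger\|_2^2}
\le1-\frac{\lambda(2-\lambda)}{(2+\lambda^2m^2)\|\BM^\dagger\|_2^2}.
\label{eq.bd}
\end{align}
\end{Theorem}

\begin{IEEEproof}
Put $\mu=\lambda(2-\lambda)\ge0$. We show by induction on $m$ that, for all
orthogonal projections $\PM_1,\dots,\PM_m$ and every vector $\vv$, the product
\eqref{eq.M} satisfies
\begin{align}
\frac{\mu}{c_m}\sum_{i=1}^m\|\PM_i\vv\|^2\le\|\vv\|^2-\|\MM_m\vv\|^2 .
\label{eq.claim}
\end{align}
This gives \eqref{eq.bd}, since for the KA the sum equals $\|\BM\vv\|^2$, and
$\|\vv\|=\|\BM^\dagger\BM\vv\|\le\|\BM^\dagger\|_2\|\BM\vv\|$.

Let $\wv=\vv-\lambda\PM_1\vv$ and $t=\|\PM_1\vv\|$. Expanding $\|\wv\|^2$
gives
\begin{align}
\|\vv\|^2-\|\wv\|^2=\mu t^2,
\label{eq.step}
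\end{align}
which settles $m=1$. For $m\ge2$ we have
$\|\PM_i\vv\|\le\|\PM_i\wv\|+\lambda t$, because $\|\vv-\wv\|=\lambda t$. As
$c_m=c_{m-1}+2\lambda^2(m-1)$, inequality \eqref{eq.cs} yields
\begin{align}
\frac{\|\PM_i\vv\|^2}{c_m}\le\frac{\|\PM_i\wv\|^2}{c_{m-1}}+\frac{t^2}{2(m-1)} .
\label{eq.row}
\end{align}
Sum over $i=2,\dots,m$, add $\|\PM_1\vv\|^2/c_m\le t^2/2$, and multiply by
$\mu$:
\begin{align}
\frac{\mu}{c_m}\sum_{i=1}^m\|\PM_i\vv\|^2
\le\mu t^2+\frac{\mu}{c_{m-1}}\sum_{i=2}^m\|\PM_i\wv\|^2 .
\label{eq.sum}
\end{align}
On the right, the first term is $\|\vv\|^2-\|\wv\|^2$. The second is at most
$\|\wv\|^2-\|\MM_m\vv\|^2$, by the induction hypothesis for
$\PM_2,\dots,\PM_m$ and $\wv$. This proves \eqref{eq.claim}.
\end{IEEEproof}

\begin{Remark}
The proof explains the two terms of $c_m$. Half of the decrease
\eqref{eq.step} pays for the first residual, which calls for $c_m\ge2$. The
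other half pays for disturbing the remaining $m-1$ residuals, which calls for
$c_m-c_{m-1}\ge2\lambda^2(m-1)$. The sequence $c_m$ is the smallest one that
meets both requirements.
\end{Remark}

Nothing below is needed for Theorem~\ref{thm}. Dividing the decrease unequally
gives a better constant, a possibility in line with Remark~1 of \cite{DS}.

\begin{Corollary}
\label{cor}
For $0<\lambda\le2$, inequality \eqref{eq.claim} remains true when $c_m$ is
replaced by
\begin{align}
d_m\triangleq1+\lambda(m-1)+\tfrac12\lambda^2m(m-1),
\end{align}
and $d_m<c_m$. Hence, under the assumptions of Theorem~\ref{thm},
\begin{align}
\rho^2\le1-\frac{\lambda(2-\lambda)}{d_m\|\BM^\dagger\|_2^2}.
\label{eq.bd2}
\end{align}
\end{Corollary}

\begin{IEEEproof}
Since $d_1=1$, the case $m=1$ is \eqref{eq.step}. Put $s=\lambda(m-1)$. For
$m\ge2$ we have $d_m-d_{m-1}=\lambda(1+s)$, so the last term of \eqref{eq.row}
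becomes $\lambda t^2/(1+s)$. These $m-1$ terms add up to $st^2/(1+s)$, while
the first residual contributes $t^2/d_m\le t^2/(1+s)$. The total is at most
$t^2$, so \eqref{eq.sum} holds with $d_m$ and $d_{m-1}$, and the induction ends
as before. Finally, $c_m-d_m\ge1-s+s^2/2>0$.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

Sections~\ref{sec:ds} and~\ref{sec:tri} recall, in condensed form, the two
shortest earlier routes to Theorem~\ref{thm} that we know of.
Section~\ref{sec:rel} credits related one-step arguments, and
Section~\ref{sec:best} measures how much the induction loses. For these
purposes we need the whole path of a sweep and the residuals met along it:
\begin{align*}
\vv_0=\vv,\qquad \vv_i=(\IM-\lambda\PM_i)\vv_{i-1},\qquad
r_i=\bv_i^T\vv_{i-1},\qquad \rv=(r_1,\dots,r_m)^T .
\end{align*}
Adding up the standard identity \eqref{eq.step} along the path gives
\begin{align}
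\|\vv\|^2-\|\MM_m\vv\|^2=\mu\|\rv\|^2 .
\label{eq.energy}
\end{align}
Both earlier routes use \eqref{eq.energy}, and must then compare $\rv$ with
$\BM\vv$ by a separate argument.

\subsection{Comparison with the proof given in \cite{DS}}
\label{sec:ds}

In \cite{DS} that comparison has three stages.
\begin{enumerate}
\item The recursion is unrolled to $\vv-\vv_i=\lambda\sum_{k\le i}r_k\bv_k$.
\item The triangle and Cauchy--Schwarz inequalities for $i$ terms give the
drift estimate $\|\vv-\vv_i\|^2\le\lambda^2i\|\rv\|^2$.
\item Each residual is split as
$(\bv_i^T\vv)^2\le2r_i^2+2\|\vv-\vv_{i-1}\|^2$, and the results are summed.
\end{enumerate}
The induction retains \eqref{eq.step} and a weighted splitting,
\eqref{eq.row}. The first two stages are no longer needed, since the only
displacement that occurs is $\|\vv-\wv\|=\lambda t$. The path and the vector
$\rv$ are never introduced. The earlier argument is itself short once it is
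condensed, so the saving lies mainly in the number of objects and estimates.

\begin{Remark}
The proof in \cite{DS} starts from a unit vector with
$\MM_m\vv_0=\rho\vv_0$. Such a vector need not exist: for $m=n=2$, $\lambda=1$
and rows at an acute angle $\phi$, one has $\rho=\cos\phi$, whereas the
eigenvalues are $0$ and $\cos^2\phi$. The slip is harmless, as a leading right
singular vector serves the same purpose. No such choice is made above.
\end{Remark}

\subsection{Comparison with the triangular matrix argument}
\label{sec:tri}

Let $\LM$ be the strictly lower triangular part of $\BM\BM^T$. Unrolling the
recursion and taking inner products with the rows gives
$\BM\vv=(\IM+\lambda\LM)\rv$. With \eqref{eq.energy}, this yields
\eqref{eq.claim} for the KA with the constant $\|\IM+\lambda\LM\|_2^2$; see
\cite[Sec.~1]{OZ2}. Theorem~\ref{thm} then follows from
\begin{align*}
\|\IM+\lambda\LM\|_2^2\le2+2\lambda^2\|\LM\|_2^2
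\le2+2\lambda^2\|\LM\|_F^2\le c_m ,
\end{align*}
where the Frobenius estimate is the one used for $\lambda=1$ in \cite{YD}.
These are the three stages of Section~\ref{sec:ds} in matrix form. The
induction does without the matrix $\LM$, the identity linking it to the sweep,
and the estimate of its norm.

In return, $\LM$ carries more information. The constant $d_m$ can also be
derived from it, through
$\|\IM+\lambda\LM\|_2^2\le1+\lambda\|\LM+\LM^T\|_2+\lambda^2\|\LM\|_F^2$.
Moreover, for $\lambda=1$ and $\sigma=1/\|\BM^\dagger\|_2$, it is shown in
\cite{YD} that $\rho^2\le1-\sigma^2/(\|\LM\|_2^2+\sigma^2)$, which is at least
as strong as \eqref{eq.bd2}. We claim no improvement over bounds that depend
on $\LM$.

\subsection{Comparison with other one-step arguments}
\label{sec:rel}

In the language of dynamical systems, the proof shows that
\begin{align*}
V_k=\|\theta_k\|^2-\frac{\mu}{c_{m-k}}\sum_{i=k+1}^m\|\PM_i\theta_k\|^2,
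\qquad k=0,\dots,m,
\end{align*}
is nonincreasing in $k$. Correcting a nonstrict Lyapunov function by a finite
sum of excitation terms is an established technique; see Malisoff and Mazenc
\cite{MM}. Strong Lyapunov functions for persistently excited linear systems,
also in discrete time, are given by Verrelli and Tomei \cite{VT}.

Handling a product of projections one factor at a time also has a precedent in
the quantum union bound of Gao \cite{Gao} and in its short proof by O'Donnell
and Venkateswaran \cite{OV}. That bound concerns $\lambda=1$ and points in the
direction opposite to \eqref{eq.claim}: it gives
$\|\vv\|^2-\|\MM_m\vv\|^2\le4\sum_i\|\PM_i\vv\|^2$. To the best of our
knowledge, the induction \eqref{eq.row}--\eqref{eq.sum} has not been used for
the KA before.

\subsection{Comparison with the best constant in \eqref{eq.claim}}
\label{sec:best}

Although it looks at only one update, the induction comes within a factor
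$3/2$ of the best constant in \eqref{eq.claim} that depends on $m$ and
$\lambda$ alone.

\begin{Lemma}
\label{lem}
Fix $m\ge2$ and $0<\lambda<2$. Suppose that \eqref{eq.claim} holds with a
number $c>0$ in place of $c_m$, for all unit vectors
$\bv_1,\dots,\bv_m\in\R^2$ and all $\vv\in\R^2$. Then $c>\frac23d_m$.
\end{Lemma}

\begin{IEEEproof}
Let $p_i=1+\lambda(i-1)$. For small $\varepsilon>0$, take $\vv=(0,1)^T$ and
$\bv_i=\bigl(\sqrt{1-\varepsilon^2p_i^2},\,\varepsilon p_i\bigr)^T$. Induction
on $i$ gives
\begin{align*}
r_i=\varepsilon+O(\varepsilon^2),\qquad
\vv_i=(-\lambda i\varepsilon,\,1)^T+O(\varepsilon^2).
\end{align*}
By \eqref{eq.energy}, the right side of \eqref{eq.claim} is
$\mu m\varepsilon^2+O(\varepsilon^3)$. The left side is
$(\mu\varepsilon^2/c)\sum_ip_i^2$. Since $\mu>0$, letting $\varepsilon\to0$
shows that
\begin{align*}
c\ge\frac1m\sum_{i=1}^mp_i^2
&=1+\lambda(m-1)+\frac{\lambda^2(m-1)(2m-1)}{6}\\
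&=\frac23d_m+\frac13+\frac{\mu(m-1)}{6},
\end{align*}
which exceeds $\frac23d_m$.
\end{IEEEproof}

As an illustration, take $m=30$ and $\lambda=1$. Then $2+\lambda^2m^2=902$,
$c_m=872$ and $d_m=465$, while the last display rules out every constant below
$315$. Lemma~\ref{lem} concerns \eqref{eq.claim} only, and makes no assertion
about the best constant in the bound on $\rho$.

\section{Summary}
\label{sec:sum}

For consistent systems of full column rank and $0<\lambda\le2$, the bound of
Dai and Sch\"on follows by removing the first equation and applying the
two-term Cauchy--Schwarz inequality to the remaining residuals. The same step
lowers the constant from $c_m$ to $d_m$, whose ratio $d_m/c_m$ tends to $1/2$
for fixed $\lambda$ as $m$ grows. By Lemma~\ref{lem}, for $0<\lambda<2$ a
further gain by a factor $3/2$ cannot come from improving the constant in
\eqref{eq.claim} uniformly over the rows. It would have to use more
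information about $\BM$, or treat that inequality jointly with the estimate
$\|\vv\|\le\|\BM^\dagger\|_2\|\BM\vv\|$.

\begin{thebibliography}{11}

\bibitem{Kac}
S.~Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,
\emph{Bulletin International de l'Acad\'emie Polonaise des Sciences et des
Lettres}, 35, 355--357, 1937.

\bibitem{Man}
J.~Mandel, Convergence of the cyclical relaxation method for linear
inequalities, \emph{Mathematical Programming}, 30(2), 218--228, 1984.

\bibitem{DS}
L.~Dai and T.~B.~Sch\"on, On the exponential convergence of the Kaczmarz
algorithm, arXiv:1411.4017, 2014.

\bibitem{GL}
L.~Guo and L.~Ljung, Exponential stability of general tracking algorithms,
\emph{IEEE Transactions on Automatic Control}, 40(8), 1376--1387, 1995.

\bibitem{OZ1}
P.~Oswald and W.~Zhou, Convergence analysis for Kaczmarz-type methods in a
Hilbert space framework, \emph{Linear Algebra and its Applications}, 478,
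131--161, 2015.

\bibitem{OZ2}
P.~Oswald and W.~Zhou, Random reordering in SOR-type methods,
arXiv:1510.04727, 2015.

\bibitem{YD}
R.~Yu and J.~Diakonikolas, Tight convergence bounds for the classical Kaczmarz
method, arXiv:2609.32034, 2026.

\bibitem{MM}
M.~Malisoff and F.~Mazenc, Constructions of strict Lyapunov functions for
discrete time and hybrid time-varying systems, \emph{Nonlinear Analysis:
Hybrid Systems}, 2(2), 394--407, 2008.

\bibitem{VT}
C.~M.~Verrelli and P.~Tomei, Strong Lyapunov functions for linear time-varying
systems under persistency of excitation, \emph{IEEE Transactions on Automatic
Control}, 2028--2034, 2025, doi:10.1109/TAC.2024.3485307.

\bibitem{Gao}
J.~Gao, Quantum union bounds for sequential projective measurements,
\emph{Physical Review A}, 92(5), 052331, 2015.

\bibitem{OV}
R.~O'Donnell and R.~Venkateswaran, The quantum union bound made easy,
arXiv:2103.07827, 2021.

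\end{thebibliography}

\end{document}
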